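# BOUNDS FOR THE NUMBER OF SOLUTIONS GENERATED BY DANTZIG'S SIMPLEX METHOD IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract** Kitahara and Mizuno bound the number of different basic feasible solutions generated by Dantzig's simplex method in terms of the ratio $\kappa$ of the largest to the smallest positive element of all basic feasible solutions. They also give a Klee-Minty cube on which this number equals $\kappa$, but its dimension grows with $\kappa$.

We fix the dimension $d=n-m$, leave the number $m$ of equality constraints free, and prove that the worst-case exponent of $\kappa$ is $\min\{d/4,1\}$ for every $d\ge2$. The worst case is $\Theta(\kappa^{1/2})$ for $d=2$, $\Theta(\kappa^{3/4})$ for $d=3$, and $\Omega(\kappa)$ already for $d=5$. For $d\ge12$ it lies between two functions of the form $\kappa(\log\kappa)^{1-\Theta(1/d)}$. All our examples are nondegenerate.

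**Keywords:** Linear programming, simplex method, basic feasible solutions, fixed dimension, Whitney's extension theorem

## 1. Introduction

Kitahara and Mizuno [11] study Dantzig's simplex method [4], which always lets a variable of largest reduced cost enter, for the LP (linear programming problem)

$$\max\ \mathbf c^\top\mathbf x\quad\text{subject to}\quad \mathbf A\mathbf x=\mathbf b,\ \mathbf x\ge\mathbf 0. \tag{1.1}$$

Here $\mathbf A$ is an $m\times n$ matrix of rank $m$, and an optimal solution is assumed to exist. Let $\delta$ and $\gamma$ be the smallest and the largest positive elements of all BFSs (basic feasible solutions). They prove that the method generates at most $n\lceil m(\gamma/\delta)\log(m\gamma/\delta)\rceil$ different BFSs. Related bounds have since been obtained for other pivoting rules [8, 13]. In [9, 10], they test their bound with a variant of Klee-Minty's LP [12] that takes exactly $\gamma/\delta=2^m-1$ iterations.

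The dimension $n-m$ of that variant is $\log_2(\gamma/\delta+1)$, because each doubling of the path uses a new dimension. We ask whether these dimensions are needed. Let $M_d(\kappa)$ be the largest number of different BFSs generated after the initial one, over all problems (1.1) with $n-m\le d$ and $\gamma/\delta\le\kappa$, all initial feasible bases, and all ways of breaking ties. There is no restriction on $m$.

Throughout, $d$ is fixed, $\kappa$ is large, and implied constants depend only on $d$. The argument of [11] works with $n-m$ in place of both $m$ and $n$, and gives $M_d(\kappa)=O(\kappa\log\kappa)$. The examples of [9, 10] give only $M_d(\kappa)\ge2^d-1$. Amenta and Ziegler [1] and Kaibel et al. [7] construct long simplex paths in fixed dimension, but measure them by the number of facets and not by $\gamma/\delta$. Our result is the following.

**Theorem 1.1.**

1. $M_2(\kappa)=\Theta(\kappa^{1/2})$ *and* $M_3(\kappa)=\Theta(\kappa^{3/4})$.
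2. $\kappa\,2^{-O(\sqrt{\log\kappa})}\le M_4(\kappa)=O(\kappa)$.
3. *For* $d\ge5$, $M_d(\kappa)=\Omega(\kappa)$ *and* $M_d(\kappa)=O(\kappa(\log\kappa)^{1-2/d})$.
4. *For* $d\ge12$ *and* $l=\lfloor d/2\rfloor-3$, $M_d(\kappa)=\Omega(\kappa(\log\kappa)^{1-2/l})$.

*The lower bounds are attained by nondegenerate LPs, however ties are broken. The upper bounds allow degeneracy.*

Thus the lower bound $\kappa$ of [10] survives, up to a constant factor, in dimension five, and it fails in dimension three. In each fixed dimension $d\ge12$, neither $\kappa$ nor $\kappa\log\kappa$ is the true order. We do not decide whether $M_4(\kappa)=o(\kappa)$, and we do not find the exact power of the logarithm for $d\ge5$.

The main construction makes Dantzig's simplex method imitate gradient ascent for a given smooth function. We apply it to a function that rises slowly along a ridge shaped like a Koch curve. This function is modeled on Whitney's example [15] of a function that is not constant on an arc of critical points.

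We write our examples as systems of affine inequalities $s_j\ge0$ in $d$ free variables. Taking the slacks $s_j$ as the variables gives the form (1.1) with $n-m=d$. The BFSs are then the vertices, and the nonbasic variables are $d$ independent tight slacks. The reduced costs are the coefficients of the objective function written in those slacks. The Euclidean norm is denoted by $|\cdot|$.

## 2. Simple LPs in Dimensions Two and Three

For an integer $N\ge4$, let $\Pi_N$ be the polygon

$$\tfrac12\big(\eta-(2a+1)\xi+a(a+1)\big)\ge0\quad(a=0,\dots,N-1),\qquad N\xi-\eta\ge0. \tag{2.1}$$

Its vertices are $(i,i^2)$ for $i=0,\dots,N$. The slacks there are the integers $(i-a)(i-a-1)/2$ and $i(N-i)$, exactly two of which are zero. Hence $\gamma/\delta\le N^2$. If we maximize $\xi$ from $(1,1)$, each nonoptimal vertex on the way has only one improving edge, and $N-1$ iterations are needed. So $M_2(\kappa)=\Omega(\kappa^{1/2})$.

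In dimension three, put $L=\lfloor\sqrt N\rfloor$ and $W=20N$, and consider

$$\begin{aligned}\max\quad&\zeta,\\ \text{subject to}\quad&\eta\ge2a\xi-a^2+4(-1)^j\xi+j\zeta-Wj(j+1)/2\\ &\qquad\text{for }0\le j\le L,\ 0\le a\le N,\ a\equiv j\ (\mathrm{mod}\ 2),\\ &0\le\xi\le N,\quad 0\le\zeta\le W(L+1).\end{aligned} \tag{2.2}$$

**Theorem 2.1.** *The problem (2.2) is nondegenerate, has $\gamma/\delta=O(N^2)$, and takes at least $NL$ iterations from a suitable BFS. Hence $M_3(\kappa)=\Omega(\kappa^{3/4})$.*

*Proof.* Let $E_j(\xi,\zeta)$ be the largest right-hand side with index $j$. Let $\phi_j(\xi)$ be the minimum of $(\xi-a)^2$ over the corresponding values of $a$. Then

$$E_j-E_{j-1}=\zeta-Z_j(\xi),\qquad Z_j(\xi)=Wj-8(-1)^j\xi+\phi_j(\xi)-\phi_{j-1}(\xi).$$

The function $\phi_j-\phi_{j-1}$ equals $\pm1$ at the integers and is linear between them. So $0<Z_1<\dots<Z_L<W(L+1)$. The slopes of $Z_j$ are at least $6$ for odd $j$ and at most $-6$ for even $j$.

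The graphs of the $Z_j$ cut the rectangle into $L+1$ layers, and $E_j$ is the maximum in layer $j$. It breaks exactly at the integers $\xi\in[1,N-1]$ whose parity differs from that of $j$. Consequently every vertex has three tight constraints and integer coordinates. Its slacks are integers of size $O(N^2+WL^2)=O(N^2)$.

Consider a vertex on the graph of $Z_j$. Along an improving edge on this graph, the entering slack grows from $0$ to $4$, or to $1$ if it belongs to a bound on $\xi$. Meanwhile $\zeta$ gains at least $6$, so the reduced cost is at least $3/2$. Along every edge that leaves the graph, $\xi$ is constant and the entering slack is $|\zeta-Z_j(\xi)|$, so the reduced cost is $\pm1$.

Starting at $\xi=0$ on $Z_1$, the method therefore follows $Z_1$ to $\xi=N$, climbs to $Z_2$, follows it back to $\xi=0$, and so on. □

## 3. An LP Built from a Smooth Function

Let $k\in\{2,3\}$ and let $N\ge10$ be an integer. Let $h:\mathbb R^k\to\mathbb R$ be a differentiable function such that

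$$h(0)=0,\qquad|\nabla h(0)|\le N,\qquad\nabla h\text{ is }\tfrac12\text{-Lipschitz}. \tag{3.1}$$

Put $f_1(w)=|w|^2/2$ and $f_2(w)=|w|^2/2-h(w)$. Both functions are $\frac12$-strongly convex and have $\frac32$-Lipschitz gradients. Hence their convex conjugates satisfy

$$\tfrac13|a-\nabla f_i(w)|^2\le f_i(w)+f_i^*(a)-\langle a,w\rangle\le|a-\nabla f_i(w)|^2. \tag{3.2}$$

Our LP has the $k+2$ variables $(w,p_1,p_2)$:

$$\begin{aligned}\max\quad&z=p_1-p_2,\\ \text{subject to}\quad&s_{i,a}=p_i-\langle a,w\rangle+\lfloor f_i^*(a)\rfloor+\theta\ge0&&(i=1,2,\ a\in\mathbb Z^k\cap[-5N,5N]^k),\\ &\tfrac12(10N^2-p_i+\theta)\ge0&&(i=1,2),\\ &N\pm w_j+\theta\ge0&&(j=1,\dots,k).\end{aligned} \tag{3.3}$$

The constraints $s_{i,a}\ge0$ form *family* $i$. They are rounded tangent planes of $f_i$. We call the next two constraints the *caps*.

The number $\theta$ is a lexicographic perturbation, which varies periodically with the constraint. Give $s_{i,a}$ the color $(i,\,a\bmod8)$, and give every other constraint a color of its own. Number the colors from $1$ to at most $1032$. A constraint of color $j$ has $\theta=(2D+1)^{-j}$, where $D=5!\cdot8^5$.

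**Lemma 3.1.** *The problem (3.3) has a nonempty bounded feasible region and the following properties, in which all constants are absolute.*

1. *Every feasible point has $p_i>f_i(w)-2$. If $s_{i,a}<1$ there, then $p_i<f_i(w)+2$ and $|a-\nabla f_i(w)|<4$.*
2. *All slacks and $|z|$ are $O(N^2)$ on the feasible region.*
3. *The problem is nondegenerate and $\delta=\Omega(1)$. Hence $\gamma/\delta=O(N^2)$.*
4. *Every nonzero reduced cost at a BFS has absolute value $\Omega(1)$.*

*Proof.* For feasible $w$, (3.1) gives $|f_i(w)|\le5N^2$ and $|\nabla f_i(w)|\le5N$. Let $\beta(a)$ be the middle term of (3.2). Then $s_{i,a}$ differs from $p_i-f_i(w)+\beta(a)$ by less than $1$. In particular, $w=0$, $p_1=p_2=10N^2$ is feasible.

A lattice point nearest to $\nabla f_i(w)$ has $\beta\le3/4$, so feasibility gives $p_i-f_i(w)>-7/4$. If $s_{i,a}<1$, it follows that $p_i-f_i(w)<2$ and $\beta(a)<15/4$. By (3.2), this proves property 1. Boundedness and property 2 follow, since (3.2) at $w=0$ gives $f_i^*(a)=O(N^2)$.

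For properties 3 and 4 we may drop the factor $\frac12$ from the caps. Fix a vertex, and call a constraint *nearly tight* if its slack there is less than $1$. By property 1, the nearly tight constraints have distinct colors.

Choose $\alpha_i$ such that $s_{i,\alpha_i}$ is nearly tight, or put $\alpha_i=0$ if there is no such index. In the first case the cap of $p_i$ is not nearly tight. In the variables

$$w,\qquad p_i'=p_i-\langle\alpha_i,w\rangle\quad(i=1,2), \tag{3.4}$$

the nearly tight constraints therefore have integer coefficients of absolute value less than $8$. All their minors are at most $D$ in absolute value.

Take $k+2$ independent tight constraints and one more nearly tight constraint $s$. By Cramer's rule, some combination $\sum n_js_j$ of these $k+3$ slacks is a constant function, where the $n_j$ are integers, $|n_j|\le D$, and the coefficient of $s$ is nonzero. The constant is an integer plus $\sum n_j\theta_j$.

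Since the colors are distinct, $\sum n_j\theta_j$ is a nonzero multiple of $(2D+1)^{-1032}$ with absolute value less than $1/2$. Evaluating the combination at the vertex gives $s\ge(2D+1)^{-1033}$. This proves property 3. Finally, $z$ has integer coefficients in the variables (3.4), so each reduced cost is an integer divided by a determinant of absolute value at most $D$. □

## 4. Dantzig's Simplex Method for the LP

We call a BFS of (3.3) *low* if $\|w\|_\infty\le N$ and each family contains a tight constraint. By Lemma 3.1, all tight constraints of a low BFS belong to the two families.

Suppose that the initial BFS minimizes $z$. Then the cap of $p_2$ is tight. Comparison with $w=0$ gives $|w|^2/2-2<p_1<2$, so $|w|<3$. The other tight constraints thus belong to family 1. Their reduced costs are nonnegative and sum to $1$, while the cap has reduced cost $2$. Hence the first iteration lowers $p_2$ with $w$ fixed, and reaches a low BFS with $|w|<3$.

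The next lemma describes the later iterations.

**Lemma 4.1.** *There are absolute constants $c_0\in(0,1)$ and $C_0$ with the following property. Suppose that a low BFS has $\|w\|_\infty\le N-8$ and $|\nabla h(w)|\ge C_0$. Then the next BFS generated by Dantzig's simplex method is low, and the change $\Delta$ of $w$ satisfies*

$$0<|\Delta|<8,\qquad\langle\nabla h(w),\Delta\rangle\ge c_0|\nabla h(w)|\,|\Delta|.$$

*Proof.* Use the variables (3.4) and put $g=\alpha_1-\alpha_2$. Then $|g-\nabla h(w)|<8$ by Lemma 3.1. In terms of the tight slacks $s_j$, write

$$z=\langle g,w\rangle+p_1'-p_2'=z_0+\sum_j\lambda_js_j.$$

The coefficients of $p_1'$ and $p_2'$ show that the $\lambda_j$ sum to $1$ over family 1 and to $-1$ over family 2. The coefficients of $w$ show that $|g|\le8\sum|\lambda_j|$. There are at most five $\lambda_j$ and their total is zero, so the largest one satisfies $\lambda\ge|g|/64$.

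Let $(v,\pi_1,\pi_2)$ be the change of the variables (3.4) per unit of the entering slack. It is a column of the inverse of the matrix of tight constraints, so its entries are at most $D$ in absolute value. Hence

$$\lambda=\langle g,v\rangle+\pi_1-\pi_2=\langle\nabla h(w),v\rangle+O(1).$$

For large $C_0$ we obtain $\lambda>1$ and $\langle\nabla h(w),v\rangle\ge|\nabla h(w)|/100$. By nondegeneracy, $\Delta$ is a positive multiple of $v\ne0$. So the required inequality holds with $c_0=1/(200D)$.

A constraint that is the only tight one in its family has reduced cost $\pm1$, and therefore its slack does not enter. Thus one constraint of each family stays tight along the edge. Since $\nabla f_1(w)=w$, Lemma 3.1 gives $|\Delta|<8$, and the next BFS is low. □

With this lemma we can steer the method along any lattice path that keeps far enough from itself.

**Theorem 4.1.** *Let $k\in\{2,3\}$, $T\ge20$ and $\Lambda\ge1$. Let $a_0,\dots,a_T$ be a path in $\mathbb Z^k$ with unit steps and diameter at most $H$, such that*

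$$|s-t|\le\Lambda|a_s-a_t|^2\quad\text{for all }s,t. \tag{4.1}$$

*Then there are $N=O(\Lambda H)$ and a function $h$ satisfying (3.1) for which Dantzig's simplex method takes at least $T$ iterations on (3.3), from every BFS that minimizes $z$.*

The proof occupies the next section.

## 5. Proof of Theorem 4.1

We use the following form of Whitney's extension theorem [6, 14]; see also [3]. Let $E\subset\mathbb R^k$, and suppose that $f:E\to\mathbb R$ and $G:E\to\mathbb R^k$ satisfy

$$|f(y)-f(x)-\langle G(x),y-x\rangle|\le K|x-y|^2,\qquad|G(x)-G(y)|\le K|x-y| \tag{5.1}$$

for all $x,y\in E$. Then $f$ extends to a differentiable function on $\mathbb R^k$ whose gradient equals $G$ on $E$ and is $CK$-Lipschitz, where $C$ depends at most on $k$.

*Proof.* First we construct a ridge along the path. The path is self-avoiding by (4.1). Round each corner within distance $1/4$, always by the same convex arc joined smoothly to the two sides. We obtain a $C^\infty$ curve $\Gamma$, which we parametrize by arc length on $[0,\ell]$. Here $T/2\le\ell\le T$. Translate it so that $\Gamma(2)=0$.

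The curve has only finitely many local shapes, and the list of shapes does not depend on the path. Hence there is an absolute constant $r\in(0,1/10)$ with the following properties. Each point $x$ within distance $2r$ of $\Gamma$ has a unique nearest point $\Gamma(\sigma(x))$. Where $1/2\le\sigma\le\ell-1/2$, the functions $\sigma$ and $\nu(x)=x-\Gamma(\sigma(x))$ are smooth, their first two derivatives are bounded by an absolute constant, and

$$\nabla(|\nu|^2/2)=\nu,\qquad\nabla\sigma\perp\nu,\qquad\tfrac12\le|\nabla\sigma|\le2.$$

Put $\varepsilon=c_0r/(16\Lambda)$. On the tube $E=\{x:|\nu(x)|\le r,\ 1\le\sigma(x)\le\ell-1\}$, define

$$h_0=\varepsilon\sigma-|\nu|^2/2.$$

Then

$$\nabla h_0=\varepsilon\nabla\sigma-\nu,\qquad|\nabla h_0|\ge\max\{\varepsilon/2,\ |\nu|\}. \tag{5.2}$$

The pair $(h_0,\nabla h_0)$ satisfies (5.1) with an absolute constant. For $|x-y|\le r$, this follows from Taylor's theorem. For $|x-y|>r$, let $a_s$ and $a_t$ be the points of the path closest to $\Gamma(\sigma(x))$ and $\Gamma(\sigma(y))$. By (4.1),

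$$|\sigma(x)-\sigma(y)|\le|s-t|+1\le\Lambda(|x-y|+2)^2+1=O(\Lambda|x-y|^2).$$

This suffices, because $\varepsilon\Lambda\le1$ and both $\nu$ and $\nabla h_0$ are bounded. So we can extend $h_0$ to $\mathbb R^k$ with a $\mu$-Lipschitz gradient, where $\mu\ge1$ is absolute.

Next we rescale. Put

$$\eta=\frac{c_0\varepsilon}{\mu},\qquad R=\max\Big\{\frac8\eta,\frac{4\mu C_0}{\varepsilon}\Big\},\qquad N=\lceil R(H+1)\rceil+8,$$

$$h(w)=\frac{R^2}{2\mu}\big(h_0(w/R)-h_0(0)\big).$$

Then $N=O(\Lambda H)$ and (3.1) holds. By (5.2), Lemma 4.1 applies at every low BFS with $x=w/R\in E$. The change $\Delta$ of $x$ in the following iteration satisfies

$$0<|\Delta|<\eta,\qquad\langle\nabla h_0(x),\Delta\rangle\ge c_0|\nabla h_0(x)|\,|\Delta|. \tag{5.3}$$

Finally we show that the method stays on the ridge. After the first iteration, the BFS is low and $|x|<\eta$. Thus $|\nu(x)|\le\eta$ and $|\sigma(x)-2|\le2\eta$. Since $\eta\le\varepsilon\le r/16$, we have

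$$x\in E,\qquad|\nu(x)|\le r/2,\qquad h_0(x)\ge3\varepsilon/2. \tag{5.4}$$

We claim that (5.4) is preserved by an iteration whenever $\sigma(x)\le\ell-2$. The last inequality of (5.4) gives $\sigma(x)\ge3/2$, so $x+\Delta\in E$. By (5.2) and (5.3),

$$h_0(x+\Delta)-h_0(x)\ge\tfrac12c_0\varepsilon|\Delta|-\tfrac12\mu|\Delta|^2\ge0.$$

If $|\nu(x)|\le r/4$, then $|\nu(x+\Delta)|\le r/4+\eta\le r/2$. Otherwise

$$-\langle\nu(x),\Delta\rangle=\langle\nabla h_0(x),\Delta\rangle-\varepsilon\langle\nabla\sigma(x),\Delta\rangle\ge\Big(\frac{c_0r}4-2\varepsilon\Big)|\Delta|\ge\frac{c_0r}8|\Delta|.$$

As $|\Delta|<c_0r/4$, this gives $|\nu(x+\Delta)|\le|\nu(x)+\Delta|\le|\nu(x)|$. The claim is proved.

The method therefore continues until $\sigma>\ell-2$. Initially $\sigma\le3$, and an iteration changes $\sigma$ by at most $2\eta\le1/5$. So there are at least $5(T/2-5)\ge T$ iterations. □

## 6. Lower Bounds

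We need long paths that satisfy (4.1). They are lattice versions of the generalized Koch curves in Assouad [2], and we include a construction for completeness.

**Lemma 6.1.** *Let $q$ be a positive multiple of $8$. Suppose that $\mathbb Z^{k-1}$ contains a self-avoiding path of $j$ unit steps that starts at $0$ and stays within distance $q/8$ of $0$. Suppose also that $\rho=q+qj/4\le q^2$. Then for every integer $e\ge1$ there is a path in $\mathbb Z^k$ with $\rho^e$ unit steps and diameter at most $q^e$ that satisfies (4.1) with $\Lambda=12q^2$.*

*Proof.* Define a *generator* from $0$ to $(q,0,\dots,0)$ as follows. It takes $q$ unit steps in the first coordinate. In each of the hyperplanes with first coordinate $3q/8,\dots,5q/8-1$, it also traverses the given path, alternately forward and backward. As $q/4$ is even, it returns to the axis. It is self-avoiding and has $\rho$ steps.

The *spindle* of a segment consists of the points that project onto the segment and whose distance from it is at most half the distance from the projection to the nearer end. The spindle of a unit edge has diameter $1$ and lies within distance $1/4$ of the edge. Spindles of two different unit lattice edges meet at most in a common endpoint. If there is no common endpoint, they are at distance at least $1/2$.

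The spindle of each step of the generator lies in the spindle of the segment from $0$ to $(q,0,\dots,0)$. This is clear for steps on the axis. For the others it follows from $q/8+1/4\le(3q/8-1/4)/2$.

Let $P_0$ be one edge. Obtain $P_e$ by replacing each edge of $qP_{e-1}$ with a congruent lattice copy of the generator. By induction, $P_e$ is self-avoiding. Moreover, for $i\le e$ it splits into blocks of $\rho^i$ steps, each lying in the spindle of the corresponding edge of $q^iP_{e-i}$. The case $i=e$ bounds the diameter.

If $3\rho^i\le|s-t|<3\rho^{i+1}$, then $a_s$ and $a_t$ lie in two blocks whose edges have no common endpoint. Hence $|a_s-a_t|\ge q^i/2$, and $|s-t|<3q^{2i+2}\le12q^2|a_s-a_t|^2$. The case $|s-t|<3$ is immediate. □

**Theorem 6.1.** $M_5(\kappa)=\Omega(\kappa)$ *and* $M_4(\kappa)\ge\kappa\,2^{-O(\sqrt{\log\kappa})}$.

*Proof.* Lemmas 3.1 and 6.1 and Theorem 4.1 give an LP of dimension $k+2$ with $\gamma/\delta\le Cq^{2e+4}$ that takes at least $\rho^e$ iterations. Here $C$ is absolute. Let $e$ be the largest integer with $Cq^{2e+4}\le\kappa$.

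For $k=3$, take $q=800$ and $j=4(q-1)$. A path of this length fits in $\{0,\dots,70\}^2$. Then $\rho=q^2$, so $\rho^e=\Omega(\kappa)$.

For $k=2$, take $q=2^{\lceil\sqrt{\log_2\kappa}\rceil}$ and a straight path with $j=q/8$. Then $\rho\ge q^2/32$ and $e\le\sqrt{\log_2\kappa}$, so $\rho^e\ge\kappa/(Cq^632^e)$ has the stated size. □

To go beyond $\kappa$, we traverse the five-dimensional example many times. We reverse its objective function between traversals, as in [10] and in the deformed products of [1]. The weight of that objective function will decrease geometrically, which keeps the ratio small.

**Theorem 6.2.** *For fixed $l\ge3$, $M_{2l+6}(\kappa)=\Omega(\kappa(\log\kappa)^{1-2/l})$.*

*Proof.* We rescale the five-dimensional example and use Lemma 3.1. For every large $K$, we obtain a nondegenerate polytope $Q$ and an affine objective function $\varphi:Q\to[0,1]$ such that, for an absolute $c\in(0,1)$,

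- the positive slacks at vertices lie in $[1,K]$,
- the nonzero reduced costs have absolute value at least $c/K$,
- maximizing $\varphi$ from any minimizing vertex takes at least $cK$ iterations.

*The LP.* Let $J$ be an integer to be chosen below. Let $S$ be the product of $l$ copies of the polygon (2.1), and identify its vertices with $\{0,\dots,N\}^l$. We can take $N=O(J^{1/l})$ so that $\{1,\dots,N-1\}^l$ contains a self-avoiding path $v_0,\dots,v_{J+1}$ with unit steps.

The $2l$ slacks that vanish at $v_j$ correspond to the $2l$ directions of the grid. The slack of a direction equals $i(i+1)/2$ at a vertex displaced by $i\in\mathbb Z$ in that direction. For $1\le j\le J$, let $u_j$ be the weighted sum of these slacks, with weight $3$ toward $v_{j+1}$, weight $-1/8$ toward $v_{j-1}$, and weight $2$ otherwise. Direct substitution gives

$$u_j(v_j)=0,\qquad u_j(v_{j-1})=-\tfrac18,\qquad u_j\ge\tfrac{13}8\ \text{ at all other vertices}. \tag{6.1}$$

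For $j<J$, it also gives $u_{j+1}\le3-1/8$ at all neighbors of $v_j$. Let $t$ be the slack at $v_j$ toward $v_{j+1}$, and let $s_i$ be the others. Then

$$u_j=3t+\sum\omega_is_i,\qquad u_{j+1}=-\frac{1-t}8+\sum\omega_i's_i,\qquad\omega_i\ge-\tfrac18,\quad\omega_i'\le3. \tag{6.2}$$

Put

$$\varepsilon_j=100^{-j-1},\qquad\psi_j=\varepsilon_j\Big(\frac{2+(-1)^j\varphi(x)}{100}-u_j(\xi)\Big).$$

Note that $\psi_j<\varepsilon_j$ on $Q\times S$. Consider the following LP of dimension $2l+6$:

$$\max\ -g\quad\text{subject to}\quad x\in Q,\quad\xi\in S,\quad g\ge0,\quad g\ge\psi_j\ \ (j=1,\dots,J). \tag{6.3}$$

We call all constraints except those of $Q$ *outer*.

*Nondegeneracy.* We claim that, for every value of $\varphi$ in $[0,1]$, at most $2l+1$ outer constraints are tight at any feasible $(\xi,g)$. Let $\xi$ lie in the relative interior of an $e$-dimensional face of $S$. We must show that at most $e+1$ of $0,\psi_1,\dots,\psi_J$ attain their maximum at $\xi$.

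By (6.1), $u_i+u_j\ge3/2$ on $S$ whenever $|i-j|\ge2$. So at most two $\psi_j$ are nonnegative, and their indices are consecutive. This settles $e\ge2$.

For $e=0$, the maximum at $v_j$ with $1\le j\le J$ is attained only by $\psi_j$, since $\psi_j(v_j)\ge\varepsilon_{j+1}$. At $v_0$ it is attained only by $\psi_1$, and at every other vertex only by $0$.

For $e=1$, suppose that $\psi_j=\psi_{j+1}=0$ at a point of an edge. By (6.1), the edge contains $v_j$, because $v_{j-1}$ and $v_{j+1}$ are not adjacent. On the edge to $v_{j-1}$ we have $\psi_j>0$, and on the edge to $v_{j+1}$ we have $\psi_{j+1}>0$. On any other edge, $\psi_j=0$ forces the corresponding slack to satisfy $s_i\le0.015$. Then (6.2) gives $u_{j+1}<0$, so $\psi_{j+1}>0$. This proves the claim.

Hence (6.3) is nondegenerate, and each vertex is given by a vertex of $Q$ together with $2l+1$ tight outer constraints. The point $(\xi,g)$ determined by these constraints is an affine function of $\varphi$. The values of $\varphi$ for which it is feasible form a closed subset of $[0,1]$, and this subset is also open by the claim. So the point is feasible for all $\varphi\in[0,1]$. In particular, pivots in $Q$ do not change the set of tight outer constraints.

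*The ratio.* A positive outer slack at a vertex is $O(N^2)$. As a function of $\varphi$, it is smallest at $0$ or $1$. There all data become integers of size $2^{O(J)}$ after multiplication by $16\cdot100^{J+2}$. By Cramer's rule, the slack is therefore at least $2^{-O(J)}$.

Choose $J=\Theta(\log K)$ so that this lower bound is at least $1/K$, and multiply all outer slacks by $F=400K/c$. Then $\gamma/\delta=O(KN^2)=O(KJ^{2/l})$.

*The iterations.* Write $r_j=g-\psi_j$. Let $B_j$ be the set of outer constraints that give $\xi=v_j$ and $r_j=0$. At $B_j$ we have

$$-g=-r_j+\varepsilon_ju_j-(-1)^j\varepsilon_j\varphi/100+\text{constant}.$$

The largest outer reduced cost is $3\varepsilon_j/F$, and it belongs to $t$. Every positive reduced cost in $Q$ is at least $\varepsilon_jc/(100K)=4\varepsilon_j/F$. So the method first maximizes $\varphi$ if $j$ is odd, or minimizes it if $j$ is even. Only then does $t$ enter.

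Let $j<J$. On the edge from $v_j$ to $v_{j+1}$ we have $\psi_{j+1}\ge\varepsilon_{j+2}$, and $\psi_{j+1}$ exceeds every $\psi_i$ with $i\ne j,j+1$. As $\psi_j(v_{j+1})<0$, the iteration ends inside this edge, where $r_j=r_{j+1}=0$. With $\theta=1/2399$, write

$$-g=\theta r_j-(1+\theta)r_{j+1}+\theta\psi_j-(1+\theta)\psi_{j+1}.$$

By (6.2), the coefficient of $t$ vanishes, and that of each $s_i$ is less than $4\varepsilon_{j+1}<\theta$. Thus the next outer variable to enter is $r_j$, which leads to $B_{j+1}$. The coefficient of $\varphi$ already has the same sign as at $B_{j+1}$. So any pivots in $Q$ made before $r_j$ enters are simply the first pivots of the next traversal of $Q$.

Start at $B_1$ with $x$ a vertex minimizing $\varphi$. For every odd $j\le J$, the method maximizes $\varphi$ from a minimizing vertex. It therefore takes at least $cKJ/2$ iterations. Taking $K$ to be a small constant times $\kappa/(\log\kappa)^{2/l}$ completes the proof. □

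## 7. Upper Bounds

Consider any problem (1.1) with $n-m\le d$, scaled so that $\delta=1$ and $\gamma\le\kappa$. Let $v_0,\dots,v_T$ be the different BFSs in the order of their generation, where $T\ge1$. Normalize the objective function $z$ so that the values $z_t=z(v_t)$ satisfy $z_0=0$ and $z_T=1$.

For the iteration that moves from $v_t$ to $v_{t+1}$, let $\lambda_t$ be the largest reduced cost and let $u_t$ be the sum of the nonbasic variables. Then $u_t(v_t)=0$, and $1\le u_t\le d\kappa$ at every other BFS. As in [11], the dictionary gives

$$z_{t+1}-z_t\ge\lambda_t,\qquad z(\mathbf x)-z_t\le\lambda_tu_t(\mathbf x)\quad\text{for all feasible }\mathbf x. \tag{7.1}$$

We introduce coordinates in the affine hull of the $v_t$. Among the simplices whose vertices are points $v_t$ and include $v_0$ and $v_T$, choose one of maximum volume in this hull. Let $y_t\in\mathbb R^{d-1}$ list the barycentric coordinates of $v_t$ that belong to the other vertices, padded with zeros if necessary. Maximality gives $\|y_t\|_\infty\le1$. For all $s$ we can write

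$$u_t(v_s)=\langle A_t,y_s-y_t\rangle+B_t(z_s-z_t),\qquad\|A_t\|_\infty\le2d\kappa,\quad|B_t|\le d\kappa. \tag{7.2}$$

Indeed, $B_t=u_t(v_T)-u_t(v_0)$, and the entry of $A_t$ for a vertex $v$ of the simplex is $u_t(v)-u_t(v_0)-B_tz(v)$.

The next lemma is a form of a classical packing argument for convex bodies; compare Dudley [5].

**Lemma 7.1.** *Let $1\le e\le d$ and $\rho\ge1$. Suppose that $Y_t\in[-1,1]^e$ and $G_t\in[-\rho,\rho]^e$, for $t\in I$, satisfy $\langle G_t-G_s,Y_s-Y_t\rangle\ge1$ whenever $s\ne t$. Then $|I|=O(\rho^{e/2})$.*

*Proof.* The points $G_t/\sqrt\rho-\sqrt\rho\,Y_t$ lie in a cube of side $4\sqrt\rho$. Since $|a+b|^2\ge4\langle a,b\rangle$, their mutual distances are at least $2$. □

**Theorem 7.1.** *For $d=2,3,4$, we have $M_d(\kappa)=O(\kappa^{d/4})$.*

*Proof.* First let $d=2$. Put $Y_t=(y_t,z_t)$. By (7.2), $\|(A_t,B_t)\|_\infty\ge1/3$. Multiply $(A_t,B_t)$ by a factor in $[4,8)$ to obtain a vector $G_t$ whose maximum norm is a power of two $\rho\in[1,32\kappa]$. Then $\langle G_t-G_s,Y_s-Y_t\rangle\ge1$ for $s\ne t$.

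Group the indices by $\rho$ and by the position and sign of an entry of absolute value $\rho$. Within a group, that entry cancels in $G_t-G_s$. So Lemma 7.1 applies with $e=1$, and summing over $\rho$ gives $T=O(\sqrt\kappa)$.

Now let $d\in\{3,4\}$ and $L\ge1$. Call $t$ *slow* if $\lambda_t\le L/\kappa$. By (7.1), at most $\kappa/L$ indices are not slow. For slow $t$, for $s\ne t$ and for $0\le\theta\le\kappa/(2L)$, we get from (7.1) and (7.2) that

$$\langle A_t,y_s-y_t\rangle+(B_t-\theta)(z_s-z_t)\ge(1-\theta\lambda_t)u_t(v_s)\ge\tfrac12. \tag{7.3}$$

Put $G_t=\mu_tA_t$, where $\mu_t=2$ if $\|A_t\|_\infty\le1$, and otherwise $\mu_t\in[2,4)$ is chosen so that $\|G_t\|_\infty$ is a power of two. As $\theta$ varies, $\mu_t(B_t-\theta)$ covers an interval of length at least $\kappa/L$. So we can make it an integer multiple of $\kappa/L$. Only $O(L)$ such multiples can occur.

For two slow indices with the same multiple, we multiply their inequalities (7.3) by $\mu_t$ and $\mu_s$ and add them. This gives

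$$\langle G_t-G_s,y_s-y_t\rangle\ge2.$$

For each multiple, Lemma 7.1 shows that only $O(1)$ indices have $\|A_t\|_\infty\le1$. We group the others as in the case $d=2$, and apply the lemma with $e=d-2$. Summing over the powers of two up to $8d\kappa$ bounds their number by $O(\kappa^{(d-2)/2})$. Hence

$$T\le\kappa/L+O\big(L\kappa^{(d-2)/2}\big).$$

The choice $L=\kappa^{1-d/4}$ proves the theorem. □

**Theorem 7.2.** *For fixed $d\ge5$, we have $M_d(\kappa)=O(\kappa(\log\kappa)^{1-2/d})$.*

*Proof.* Let $z^*$ be the optimal value. For $t<T$, put $g_t=z^*-z_t>0$ and $\theta_t=g_t/(d\kappa\lambda_t)$. By (7.1), $\theta_t\le1$. We say that $t$ is in *phase* $j\in\mathbb Z$ if $2^{-j-1}<g_t\le2^{-j}$.

An optimal dictionary expresses $z^*-z$ as a sum $\sum\beta_ix_i$ of at most $d$ terms with $\beta_i>0$. Taking the largest $\beta_i$ whose variable is positive at $v_t$, we see that $g_t\in[\beta_i,d\kappa\beta_i]$. Thus the number $J$ of nonempty phases is $O(\log\kappa)$.

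Fix $\theta>0$. In phase $j$, an index with $\theta_t\le\theta$ reduces the gap by at least $2^{-j-1}/(d\kappa\theta)$. So each phase contains at most $1+d\kappa\theta$ such indices.

We next show that only $O(\theta^{-d/2})$ phases contain an index with $\theta_t>\theta$. We may assume $\theta<1$. Choose one such index from each of these phases whose number has a given parity. For chosen $t<s$ we have $g_s\le g_t/2$, and so

$$u_t(v_s)+u_s(v_t)\ge(g_t-g_s)/\lambda_t\ge d\kappa\theta/2.$$

By (7.2), Lemma 7.1 applies with $Y_t=(y_t,z_t)$, $G_t=2(A_t,B_t)/(d\kappa\theta)$, $e=d$ and $\rho=4/\theta$. This gives the asserted count.

Put $\theta_*=J^{-2/d}$. We count the indices with $\theta_t\le\theta_*$, and then those with $2^i\theta_*<\theta_t\le2^{i+1}\theta_*$ for each $i\ge0$. The result is

$$T\le J(1+d\kappa\theta_*)+\sum_{i\ge0}O\big((2^i\theta_*)^{-d/2}\big)\big(1+2^{i+1}d\kappa\theta_*\big)=O\big(J+\kappa J^{1-2/d}\big).$$

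Since $J=O(\log\kappa)$, the theorem follows. □

Since $M_d(\kappa)$ is nondecreasing in $d$, the examples of Section 2 and Theorems 6.1, 6.2, 7.1 and 7.2 together prove Theorem 1.1.
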